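# Stage-additive Cognitive Diagnostic Models: Exact Identifiability Conditions with Unknown Stage Distributions and Independent Speed Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive cognitive diagnostic models (CDMs) for response times rest on the idea that each skill a student uses adds a processing stage. We ask which Q-matrices identify such a model when the stage durations are independent and strictly positive but otherwise unknown, and all skill profiles have positive probability. With independent item errors of unknown distribution, the model is strictly identifiable if and only if every skill is measured by at least two items and no two disjoint sets of skills are measured by exactly the same items. No single-skill item is needed, and $K$ items can identify $K\ge3$ skills. If the stage distributions are continuous, the errors may contain any finite number of independent factors of dimension at most $r$, with unknown loadings and distributions, provided that they are independent of the skills and stages. The exact condition then has $r+1$ in place of two. For constant effects with full column rank, as in the lognormal additive CDM, the skills can be separated from such factors exactly when no set of at most $r$ skills is independent of the others. We apply the results to the TIMSS 2019 design.

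**Keywords:** Cognitive diagnostic model; Deconvolution; Identifiability; L-matrix; Q-matrix; Response time.

## 1 Introduction

CDMs explain a student's item responses through $K$ binary skills, and a Q-matrix records which skills each item measures. Lee and Gu (2024) extended these models to responses of arbitrary type and proved that they are identifiable when $\mathbf Q$ contains two identity submatrices and the remaining items separate the skill profiles. They analyzed TIMSS response times with a lognormal additive CDM (ACDM). Their rationale for additivity goes back to Sternberg (1969): a student carries out one operation per skill, and the contributions of the operations add up.

The fitted model is much narrower than this rationale. It makes each operation a constant and all remaining variation Normal and independent across items. Real operations vary in duration, as in the Gamma models of Maris (1993). Students also differ in overall speed (van der Linden, 2006; Zhan et al., 2018), which could be mistaken for skill. This suggests a question. *If we keep the stages and drop the distributional assumptions, which Q-matrices identify the skills, and can the skills be told apart from speed?*

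Existing theory answers only part of this question. The closest distribution-free result is that of Lee and Gu (2025), who weaken the identity submatrices to triangular ones. Their condition still requires at least $2K+1$ items, some of which measure a single skill. They also show that three items per skill and non-nested columns are necessary in their unrestricted model. Zhang et al. (2026) allow two blocks that only have unit diagonals. For tests of single-skill categorical items, Gu (2025) shows that dependence among skills can replace the third item. All of these results assume that the items are independent given the discrete latent variables, which excludes an additional speed factor.

We make three contributions. *First*, we give a necessary and sufficient condition on $\mathbf Q$ for strict identifiability of the stage-additive model. Additivity alone brings the shortest identifiable test down to $K$ items for $K\ge3$. *Second*, for continuous stage distributions we obtain the exact condition in the presence of arbitrarily many unknown factors that are independent of the skills. A weaker condition recovers the stage distributions and $\mathbf Q$ itself, among models with no more skills and enough items per skill. *Third*, we determine when an ACDM with constant effects of full column rank can be separated from such factors. This last result is related to deconvolution with unknown noise (Gassiat and Rousseau, 2016; Gassiat et al., 2022). In that work the noise splits into independent blocks of coordinates, whereas ours can link all coordinates along unknown directions.

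Section 2 defines the models and Section 3 states the results. Section 4 treats the TIMSS design, and Section 5 discusses limitations. The Supplementary Material contains all proofs.

## 2 Stage-additive Cognitive Diagnostic Models

### 2.1 General Model Setup

Let $\mathbf Y=(Y_1,\dots,Y_J)$ be real responses on a known working scale, such as time or log-time. Let $\mathbf A\in\{0,1\}^K$ be the skill profile, with $p_\alpha=\mathbb P(\mathbf A=\alpha)$. For a binary $J\times K$ matrix $\mathbf Q=(q_{jk})$ without zero columns, write

$$\mathrm{ch}(k)=\{j:q_{jk}=1\},\qquad \mathrm{ch}(U)=\bigcup_{k\in U}\mathrm{ch}(k)\quad (U\subseteq[K]).$$

**Definition 1 (Stage-additive CDM).** A stage-additive CDM has the form

$$\mathbf Y=\mathbf S+\mathbf N,\qquad S_j=\sum_{k:\,q_{jk}=1}A_kT_{jk}.$$

Here $\mathbf A$, the nuisance vector $\mathbf N$ and the stage durations $T_{jk}$ are mutually independent, every $T_{jk}>0$ almost surely, and every $p_\alpha>0$.

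The skills may depend on one another in any way, and no moments are assumed. If it is the lack of a skill that adds a stage, one replaces $A_k$ by $1-A_k$. We call the distributions of the $T_{jk}$ the *stage laws* and write $\nu_\alpha$ for the law of $\mathbf S$ given $\mathbf A=\alpha$.

### 2.2 Local Independence and Nuisance Factors

**Definition 2 (Locally independent model).** The coordinates of $\mathbf N$ are independent with arbitrary laws, and the stage laws are arbitrary. For this model we set $r=1$.

This is a general-response CDM in the sense of Lee and Gu (2024). Taking constants $T_{jk}=\beta_{jk}>0$ and Normal $N_j$ gives their Normal-ACDM with positive main effects. On the log scale it gives their lognormal-ACDM.

**Definition 3 ($r$-factor model).** The stage laws have no atoms, and for a given $r\ge1$,

$$\mathbf N=\sum_{b=1}^{m}\Lambda_b\xi_b. \tag{1}$$

Here the $\xi_b$ are independent random vectors in $\mathbb R^r$. The finite number $m$, the $J\times r$ loading matrices $\Lambda_b$ and the laws of the $\xi_b$ are all unknown.

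**Example 1.** With $r=1$, display (1) already allows arbitrary item errors, a speed factor with unknown loadings, any number of further independent scalar factors, and Gaussian errors with arbitrary covariance. Larger $r$ allows $r$ mutually dependent speed dimensions, and arbitrary dependence within testlets of up to $r$ items.

## 3 Identifiability of Stage-additive CDMs

### 3.1 Strict Identifiability

**Definition 4.** For a given $\mathbf Q$, a model is *strictly identifiable* if any two of its members with the same law of $\mathbf Y$ have the same $\mathbf p$, the same stage laws and the same law of $\mathbf N$.

**Theorem 1.** *The locally independent model and the $r$-factor model are each strictly identifiable if and only if both of the following conditions hold.*

*C1. Every skill is measured by at least $r+1$ items.*

*C2. If $U,W\subseteq[K]$ are disjoint and not both empty, then $\mathrm{ch}(U)\ne\mathrm{ch}(W)$.*

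Condition C2 says that every matrix with the sign pattern of $\mathbf Q$ has independent columns. Such a pattern is called an L-matrix in qualitative matrix theory (Klee et al., 1984; Brualdi and Shader, 1995), here with the convention applied to columns.

**Example 2.** The matrix with rows $(1,1,0)$, $(0,1,1)$, $(1,0,1)$ satisfies C1 with $r=1$, and it satisfies C2. These three items therefore identify three arbitrarily dependent skills and all six stage laws. For continuous stage laws this remains true in the presence of any number of independent scalar factors.

The main step in the proof removes the nuisance.

**Proposition 1.** *Consider two locally independent models, or two $r$-factor models, possibly with different $K$ and $\mathbf Q$. If both satisfy C1 and give the same law of $\mathbf Y$, then they give the same laws of $\mathbf S$ and of $\mathbf N$.*

The idea is as follows. The law of $\mathbf S$ lives on the nonnegative orthant and has an atom at the origin. After exponential tilting it therefore has a convolution logarithm, which is a signed measure. Changing the nuisance can alter this measure only on finitely many subspaces of dimension at most $r$. Under C1 the measure gives those subspaces no mass.

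Convolution logarithms are familiar from decompounding and quasi-infinite divisibility (Buchmann and Grübel, 2003; Lindner et al., 2018). The differencing that eliminates the factors is the classical device behind the Darmois–Skitovich theorem (Kagan et al., 1973).

### 3.2 Identifiability under a Weaker Condition, with Unknown Q

Most of the model is identified under the following consequence of C2.

*C2\*. No set $\mathrm{ch}(k)$ is a union of sets $\mathrm{ch}(l)$ with $l\ne k$.*

For $s\in(0,\infty)^J$, let $M(s)$ be the $J\times K$ matrix of tilted mean durations,

$$M_{jk}(s)=q_{jk}\,\frac{\mathbb E(T_{jk}e^{-s_jT_{jk}})}{\mathbb E(e^{-s_jT_{jk}})}.$$

**Theorem 2.** *Consider a locally independent or $r$-factor model that satisfies C1 and C2\*. Take as alternatives all models of the same type that have at most $K$ skills and satisfy C1.*

*(a) An alternative with the same law of $\mathbf Y$ has, after relabeling the skills, the same $\mathbf Q$, the same stage laws and the same law of $\mathbf N$.*

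*(b) The vector $\mathbf p$ is also identified if and only if the measures $\nu_\alpha$ are linearly independent. This holds if $M(s)$ has rank $K$ for some $s$, and in particular if the matrix of mean durations is finite and has rank $K$.*

We recover $\mathbf Q$ from the zero patterns of $\mathbf S$. This step is a Boolean factorization, a subject studied without single-skill items by Lin and Xu (2026).

**Remark 1.** The bound on the number of skills cannot simply be dropped. Let two items both measure two skills. Take exponential stages with means $(1,2)$ on item 1 and $(2,1)$ on item 2. The transforms $a=(1+s)^{-1}$, $b=(1+2s)^{-1}$ and $ab$ equal $a+x(b-a)$ for $x=0,1,2$, respectively. Give the profiles $10,01,11$ probabilities in the ratio $4:4:1$. Given $\mathbf A\ne\mathbf 0$, the two items' values of $x$ are then uncorrelated, so $S_1$ and $S_2$ are independent. The two skills are thus indistinguishable from one.

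**Corollary 1 (Test length).** *In the models of Theorem 1 the following hold.*

*(a) Strict identifiability requires $J\ge K$. It is attainable with $J=K+r$, and with $J=K$ if $r=1$ and $K\ge3$.*

*(b) Let $r=1$ and $J\ge4$, and let the $K=\binom{J}{\lfloor J/2\rfloor}$ columns of $\mathbf Q$ be all the sets of $\lfloor J/2\rfloor$ items. Suppose the true stage laws are Gamma with unit scale. For almost every choice of their shapes, the whole model is identified against the nonparametric alternatives of Theorem 2.*

### 3.3 ACDMs with Constant Effects

Constant stages have atoms, so the $r$-factor results above do not cover them. A different condition takes the place of C1. Consider

$$\mathbf Y=B\mathbf A+\mathbf N, \tag{2}$$

where $B=(q_{jk}\beta_{jk})$ has $\beta_{jk}>0$ and full column rank, all $p_\alpha>0$, and $\mathbf N$ has the form (1) and is independent of $\mathbf A$. The rank condition is automatic under C2.

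**Theorem 3.** *For model (2) the following hold.*

*(a) If some nonempty set of at most $r$ skills is independent of the remaining skills, then a model (2) with fewer skills gives the same law of $\mathbf Y$. This includes the case $K\le r$.*

*(b) Otherwise, every model (2) with at most $K$ skills and the same law of $\mathbf Y$ has the same $B$, $\mathbf p$ and law of $\mathbf N$, after relabeling the skills.*

For $r=1$, a full-rank lognormal-ACDM can therefore be separated from independent speed factors of unknown form exactly when no skill is independent of all the others. One item per skill can suffice. The proof compares zero sets of exponential sums, in the spirit of Ritt (1927).

## 4 Application to the TIMSS 2019 Design

Table 2 of Lee and Gu (2024) gives a Q-matrix with 29 items and seven skills. Every item measures one of four content skills and one of three cognitive skills. There is no single-skill item, so the strict identifiability conditions of Lee and Gu (2024, 2025) fail.

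The column sums are $8,9,7,5,9,14,6$, and no column is contained in another. Hence C2\* holds, and C1 holds for all $r\le4$. By Theorem 2, $\mathbf Q$ and all 58 stage laws are identified. For continuous stage laws this is so even with arbitrarily many independent four-dimensional factors.

Condition C2 fails, because the content skills and the cognitive skills each cover the whole test. The proportions are therefore not strictly identifiable. They are identified under a mild condition, however.

Items 2 and 3 both measure Number and Applying. Suppose the mean durations are finite and the ratio of these two means differs between the two items. A null vector of the mean matrix then vanishes at Number and Applying. Every content skill shares an item with Applying, and every cognitive skill shares one with Number, so the null vector is zero. Theorem 2(b) now identifies $\mathbf p$. The same argument verifies the rank condition in Theorem 3.

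## 5 Discussion

For stage-additive CDMs, two conditions on $\mathbf Q$ describe strict identifiability completely. Condition C1 separates the skills from the nuisance, and C2 separates the skill profiles from one another.

Three limitations remain. *First*, the stages must be strictly positive. Poisson and negative binomial ACDMs are also sums of stages, but those stages can be zero, and our results do not cover them. *Second*, the nuisance must be independent of the skills, so a speed factor correlated with mastery is not covered. *Third*, we prove identifiability only. The argument uses analytic continuation and gives no estimation rate.

## Supplementary Material

### S.1 Two Lemmas and the Proof of Proposition 1

Write $\mathbb R_+=[0,\infty)$ and $\hat\mu(t)=\int e^{it\cdot x}\mu(dx)$. Bars mark the second of two models.

**Lemma 1.** *If $\mu$ is a finite complex measure on $\mathbb R_+^J$ and $\hat\mu$ vanishes on a nonempty open set, then $\mu=0$.*

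*Proof.* As a function of one coordinate, $\hat\mu$ is analytic in the upper half-plane and continuous on its closure. If it vanishes on a real interval, Schwarz reflection shows that it vanishes identically. Start from a box on which $\hat\mu=0$ and apply this to each coordinate in turn. We obtain $\hat\mu\equiv0$. ∎

Let $\nu$ be a probability measure on $\mathbb R_+^J$ with $p_0=\nu(\{0\})>0$. By dominated convergence, for large $\sigma$,

$$e^{-\sigma(x_1+\dots+x_J)}\,\nu(dx)=p_0(\delta_0+\omega),$$

where $\omega$ is a positive measure of mass less than one with no atom at $0$. Define the finite signed measure

$$\lambda=\sum_{n\ge1}\frac{(-1)^{n+1}}{n}\,\omega^{*n}.$$

Whenever all $\operatorname{Re}z_j\ge0$,

$$\int e^{-(z+\sigma\mathbf 1)\cdot x}\,\nu(dx)=p_0\exp\Big(\int e^{-z\cdot x}\,\lambda(dx)\Big). \tag{3}$$

**Lemma 2.** *Let $\nu,\bar\nu$ be two such measures, and define $\lambda,\bar\lambda$ with a common $\sigma$. Let $\mathbf N$ and $\bar{\mathbf N}$ each be a finite sum of independent random vectors. List all their summands as $b=1,\dots,m$, and suppose summand $b$ takes values in a linear subspace $V_b$. If $\nu*\mathrm{law}(\mathbf N)=\bar\nu*\mathrm{law}(\bar{\mathbf N})$, then $\eta=\lambda-\bar\lambda$ is concentrated on $V_1\cup\dots\cup V_m$.*

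*Proof.* Near $t=0$ no characteristic function involved vanishes, so

$$\hat\nu(t)/\hat{\bar\nu}(t)=\prod_{b=1}^m w_b(t),$$

where $w_b$ is the characteristic function of summand $b$ or its reciprocal. The function $w_b$ is invariant under translations in $V_b^\perp$.

Choose small $h_b\in V_b^\perp$ and put $h_E=\sum_{b\in E}h_b$ for $E\subseteq[m]$. Pairing $E$ with $E\cup\{b\}$ shows that $\prod_E w_b(t+h_E)^{(-1)^{|E|}}=1$ for each $b$. Hence, for small $t$,

$$\prod_{|E|\text{ even}}\hat\nu(t+h_E)\prod_{|E|\text{ odd}}\hat{\bar\nu}(t+h_E)=\prod_{|E|\text{ odd}}\hat\nu(t+h_E)\prod_{|E|\text{ even}}\hat{\bar\nu}(t+h_E).$$

Each side is the Fourier transform of a convolution of measures $e^{ih_E\cdot x}\nu$ and $e^{ih_E\cdot x}\bar\nu$ on $\mathbb R_+^J$. By Lemma 1 the two convolutions are equal.

Multiply both by $e^{-\sigma(x_1+\dots+x_J)}$, an operation that distributes over convolution, and apply (3). There are as many even sets as odd sets, so the powers of $p_0$ and $\bar p_0$ cancel. For all real $t$ we obtain

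$$\exp\Big(\sum_E(-1)^{|E|}\hat\eta(t+h_E)\Big)=1.$$

The exponent is continuous with values in $2\pi i\mathbb Z$, so it is constant. It is the Fourier transform of the measure

$$\prod_{b=1}^m(1-e^{ih_b\cdot x})\,\eta(dx),$$

which is therefore a multiple of $\delta_0$. Since the product vanishes at $0$, this measure is zero.

If $x\notin\bigcup_bV_b$, we can choose the small vectors $h_b$ so that the product is nonzero at $x$, and hence near $x$. Thus $x$ is outside the support of $\eta$. ∎

**Proof of Proposition 1.** Let $\nu$ and $\bar\nu$ be the laws of $\mathbf S$ and $\bar{\mathbf S}$. Apply Lemma 2. In the locally independent model the $V_b$ are the coordinate axes. In the $r$-factor model they have dimension at most $r$.

Each $\omega^{*n}$ is a finite positive combination of product measures $\bigotimes_j\mu_j$. For each such product there is a nonempty set $U$ of skills such that, with $C=\mathrm{ch}(U)$, the measure $\mu_j$ is $\delta_0$ for $j\notin C$ and is concentrated on $(0,\infty)$ for $j\in C$. By C1, $|C|\ge r+1$. We claim that such a product gives no mass to any $V_b$.

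- In the locally independent model, its points have at least two positive coordinates, so they avoid the axes.
- In the $r$-factor model, the $\mu_j$ with $j\in C$ have no atoms, and $V_b\cap\mathbb R^C$ is a proper subspace of $\mathbb R^C$. By Fubini's theorem, a product of atomless measures gives no mass to a hyperplane.

Thus $|\lambda|(V_b)=0$ for all $b$, and likewise $|\bar\lambda|(V_b)=0$. Lemma 2 gives $\lambda=\bar\lambda$. By (3), $\nu$ and $\bar\nu$ are proportional, and so they are equal.

By Lemma 1, $\hat\nu\ne0$ on a dense set. The characteristic functions of $\mathbf N$ and $\bar{\mathbf N}$ agree there, and hence everywhere by continuity. ∎

### S.2 Proof of Theorem 2

By Proposition 1, the two models have the same laws of $\mathbf S$ and $\mathbf N$.

*Step 1: the Q-matrix.* Since the stages are positive, almost surely

$$\operatorname{supp}\mathbf S:=\{j:S_j>0\}=\mathrm{ch}(\{k:A_k=1\}).$$

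Since all $p_\alpha>0$, the law of $\mathbf S$ determines the family $\mathcal F=\{\mathrm{ch}(U):U\subseteq[K]\}$. By C2\*, the sets $\mathrm{ch}(k)$ are distinct, and none is a union of strictly smaller members of $\mathcal F$.

Each $\mathrm{ch}(k)$ is a union of columns of $\bar{\mathbf Q}$, and these columns belong to $\mathcal F$. So $\mathrm{ch}(k)$ is itself a column of $\bar{\mathbf Q}$. As $\bar{\mathbf Q}$ has at most $K$ columns, it equals $\mathbf Q$ after relabeling.

*Step 2: the stage laws.* Fix $k$ and let $D=\{l\ne k:\mathrm{ch}(l)\subseteq\mathrm{ch}(k)\}$. By C2\* there is an item $i\in\mathrm{ch}(k)\setminus\mathrm{ch}(D)$. Up to a null set,

$$\{\operatorname{supp}\mathbf S\subseteq\mathrm{ch}(k),\ S_i>0\}=\{A_k=1,\ A_l=0\text{ for }l\notin D\cup\{k\}\}.$$

The conditional law of $\mathbf S$ given this event is therefore the same in both models. Under that law,

$$S_j=q_{jk}T_{jk}+\sum_{l\in D}q_{jl}A_lT_{jl}.$$

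If $D$ is empty, this identifies the laws of the $T_{jk}$ directly. Otherwise it is a locally independent model with skill set $D$ and nuisance vector $(q_{jk}T_{jk})_j$. Its profiles have positive probability, and each of its skills has at least two items. Proposition 1 identifies the law of its nuisance vector. This proves (a).

*Step 3: the proportions.* The measures $\nu_\alpha$ are now known, and $\mathrm{law}(\mathbf S)=\sum_\alpha p_\alpha\nu_\alpha$. If they are linearly independent, $\mathbf p$ is determined. If $\sum_\alpha c_\alpha\nu_\alpha=0$ with $c\ne0$, then $\sum_\alpha c_\alpha=0$, and $\mathbf p+\varepsilon c$ is a valid alternative for small $\varepsilon$.

The Laplace transform of $\nu_\alpha$ is $\prod_kZ_k(s)^{\alpha_k}$, where

$$Z_k(s)=\prod_{j\in\mathrm{ch}(k)}\mathbb E\,e^{-s_jT_{jk}}.$$

We have $\partial\log Z_k/\partial s_j=-M_{jk}(s)$. If $M(s)$ has rank $K$, the image of $(Z_1,\dots,Z_K)$ contains an open set. Distinct monomials are linearly independent on an open set, so the $\nu_\alpha$ are linearly independent. Finally, if the means are finite, $M(s)$ tends to the mean matrix as $s\to0$. This proves (b). ∎

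### S.3 Proofs of Theorem 1 and Corollary 1

**Sufficiency in Theorem 1.** Condition C2 implies C2\*, by taking $W=\{k\}$. Let $M$ be any matrix that is positive where $q_{jk}=1$ and zero elsewhere. For $x\ne0$, put $U=\{k:x_k>0\}$ and $W=\{k:x_k<0\}$. By C2 some item $j$ lies in exactly one of $\mathrm{ch}(U)$ and $\mathrm{ch}(W)$, and then $(Mx)_j\ne0$.

So $M(s)$ has rank $K$, and Theorem 2 applies. The columns of $\mathbf Q$ are distinct, so no relabeling is possible when $\mathbf Q$ is given.

**Necessity of C1.** Suppose $|\mathrm{ch}(k)|\le r$. Let all stages be exponential, and let $A_k$ be Bernoulli($\pi$) and independent of the other skills. Take $\mathbf N=A'(q_{jk}T'_{jk})_j$, where $A'$ is Bernoulli($\pi'$) with $\pi'\ne\pi$, the $T'_{jk}$ are copies of the $T_{jk}$, and all of these are independent.

This $\mathbf N$ is a single component of dimension at most $r$. For $r=1$ it has only one nonzero coordinate, so it is also admissible in the locally independent model. Exchanging $\pi$ and $\pi'$ changes $\mathbf p$ but not the law of $\mathbf Y$.

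**Necessity of C2.** Suppose $\mathrm{ch}(U)=\mathrm{ch}(W)$ for disjoint nonempty sets $U,W$. (Neither can be empty, since $\mathbf Q$ has no zero column.) Give all stages Gamma laws with unit scale. For each item in $\mathrm{ch}(U)$, choose the shapes so that those of its skills in $U$ sum to one, and those of its skills in $W$ also sum to one.

The two profiles that indicate $U$ and $W$ then have the same $\nu_\alpha$. Moving a little probability from one to the other leaves the law of $\mathbf Y$ unchanged. ∎

**Proof of Corollary 1.** (a) By the sufficiency argument, C2 forces $\mathbf Q$ to have rank $K$, so $J\ge K$. The identity matrix followed by $r$ rows of ones satisfies C1 and C2.

For $r=1$ and $K\ge3$, start from Example 2 and add skills one at a time. Let each new skill be measured by item 1 and by one new item that measures nothing else. If $\mathrm{ch}(U)=\mathrm{ch}(W)$ for disjoint $U,W$, the new item shows that the new skill is in neither set. Thus C2 is preserved, and so is C1.

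(b) Conditions C1 and C2\* hold. Let $B$ be the matrix of shapes, with zeros where $q_{jk}=0$. The Laplace transform of $\nu_\alpha$ is $e^{-u\cdot B\alpha}$, where $u_j=\log(1+s_j)$. For almost every choice of shapes the vectors $B\alpha$ are distinct. Distinct exponentials are linearly independent, so Theorem 2 applies. ∎

### S.4 Proof of Theorem 3

If a set $U$ of at most $r$ skills is independent of the rest, then $B_U\mathbf A_U$ is an admissible summand in (1). Moving it into $\mathbf N$ proves (a). We prove (b) in four steps.

*Step 1: independent blocks.* Let $G(z)=\sum_\alpha p_\alpha z^\alpha$. It has degree one in each variable, so its irreducible factors over $\mathbb C$ involve disjoint sets of variables. Normalize each factor to equal one at $z=\mathbf 1$. Setting the other variables to one shows that each factor is the generating function of its block of skills. The blocks are therefore independent, and every coefficient of every factor is positive.

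By assumption each block of $G$ has more than $r$ skills. In the alternative model, move all blocks of at most $r$ skills into $\bar{\mathbf N}$. Its remaining blocks then also have more than $r$ skills. Define the entire functions

$$F(s)=G(e^{-B^\top s}),\qquad \bar F(s)=\bar G(e^{-\bar B^\top s}),$$

where exponentials are taken coordinatewise and $\bar F=1$ if no skills remain.

*Step 2: a differential identity.* By Lemma 2, $\eta$ is concentrated on subspaces $V_1,\dots,V_m$ of dimension at most $r$. For any $h_b\in V_b^\perp$, the polynomial $\prod_b(h_b\cdot x)$ vanishes on their union. Differentiating (3) therefore gives

$$\partial_{h_1}\cdots\partial_{h_m}\log(F/\bar F)=0 \tag{4}$$

for real $s$ with all $s_j>\sigma$. The left side is meromorphic, so (4) holds on $\mathbb C^J$.

*Step 3: $F/\bar F$ has no zeros or poles.* Suppose it does. By symmetry we may assume that it vanishes along a hypersurface. Near a general point of that hypersurface, $F/\bar F=f^ne^v$, where $n\ge1$, the functions $f,v$ are holomorphic, and $\nabla f\ne0$. The term of order $f^{-m}$ in (4) is

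$$n(-1)^{m-1}(m-1)!\,f^{-m}\prod_{b=1}^m(h_b\cdot\nabla f).$$

So the product vanishes on $\{f=0\}$ for every choice of the $h_b$. At each point of $\{f=0\}$, therefore, $\nabla f$ lies in $V_b+iV_b$ for some $b$. These are finitely many closed conditions, so a single $b$ works on a relatively open piece of the hypersurface.

After shrinking, this piece is an open part of the zero set of $g(e^{-B^\top s})$ for one irreducible factor $g$ of $G$. Let $U$ be the block of $g$. Since $B_U$ has full column rank, the map $s\mapsto z=e^{-B_U^\top s}$ is a submersion. The piece thus maps onto a relatively open subset of $\{g=0\}$.

On the piece, the gradient $-B_U(z_k\partial_kg)_{k\in U}$ is a multiple of $\nabla f$ and so lies in $V_b+iV_b$. Because $B_U$ is injective and $|U|>r\ge\dim V_b$, there is a vector $c\ne0$ such that

$$\sum_{k\in U}c_kz_k\partial_kg=0$$

on that open subset of $\{g=0\}$. As $g$ is irreducible, it divides this polynomial. Comparing degrees gives $\sum_kc_kz_k\partial_kg=\kappa g$ for a constant $\kappa$. The constant term gives $\kappa=0$, and the coefficient of $z_k$ then gives $c_k=0$ for every $k$. This is a contradiction.

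*Step 4: conclusion.* Fix $a\in(0,\infty)^J$. The functions $\zeta\mapsto F(\zeta a)$ and $\zeta\mapsto\bar F(\zeta a)$ are entire of order at most one. They have the same zeros and both equal one at $\zeta=0$. By Hadamard's factorization theorem their ratio is $e^{\gamma\zeta}$ for some $\gamma$. As $\zeta\to+\infty$ the ratio tends to $p_0/\bar p_0\in(0,\infty)$, so $\gamma=0$.

Hence $F=\bar F$, and $B\mathbf A$ and $\bar B\bar{\mathbf A}$ have the same law. By full column rank, the columns of $B$ are exactly the nonzero support points on the extreme rays of the cone spanned by the support. The same holds for $\bar B$. So $\bar B=B$ after relabeling, and then $\bar{\mathbf p}=\mathbf p$.

The alternative had at most $K$ skills, so no block was moved in Step 1. Lemma 1 now identifies the law of $\mathbf N$, as in Proposition 1. ∎
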